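# How Much of an Approval Vote Must Be Counted?

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $k$-approval votes from the Mallows model with the Kendall tau distance, approval voting is an optimal way to find the best of $m$ alternatives. We determine how far this guarantee extends when the probability of an opinion may be any nonincreasing function of its Kendall tau distance from the truth. Fix $k\ge2$, and let $N$ be the number of votes that the best rule needs. In the worst case, approval voting needs $N^{2-1/k}$ votes. More generally, the best rule that only counts how often each set of $j\le k$ alternatives is approved together needs $N^{2-j/k}$ votes in the worst case. These bounds are tight up to factors polylogarithmic in $mN$. The lower bounds already hold for a suitable Mallows model mixed with an arbitrarily small constant fraction of random voters.

## 1 Introduction

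A platform that asks each worker for her $k$ favorite alternatives usually keeps one counter per alternative, and declares the alternative with the highest count the winner. This is *approval voting*. The counters forget which alternatives were approved together.

Procaccia and Shah [12] asked whether this loss matters. They proved that under the Mallows model with the Kendall tau distance it does not: the approval winners are precisely the alternatives most likely to be best. For four other distances they found small profiles on which this fails, and they traced the failure to the forgotten co-approvals. They closed with two questions. Does approval voting do well across a broad family of noise models? And can one do better without learning the whole distribution of votes?

Later work bounded the number of approval votes needed to recover a Mallows ranking [5], compared learning rates for different values of $k$ [9], and weighted votes by their sizes [1]. Caragiannis et al. [4] considered broad families of noise models with a committee as the ground truth. They characterized when approval voting is correct in the limit, and left sample complexity open. These results do not bound the worst-case number of votes that is wasted by keeping only the counters.

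**Our approach.** We use the family of noise models that are *monotonic* in the Kendall tau distance, introduced by Caragiannis, Procaccia, and Shah [6]. It contains the Mallows model, and every population of Mallows voters with a common true ranking and different noise parameters. To grade the information available to a rule, we say that it has *order $j$* if it sees only how many votes contain each set of $j$ alternatives. Approval voting has order 1, and a rule of order $k$ sees everything. Our question is:

> *If $N$ votes suffice to find the best alternative, how many votes does a rule of order $j$ need?*

**Our results.** For fixed $k\ge2$, the worst-case answer is $N^{2-j/k}$, up to factors polylogarithmic in $mN$.

Theorem 1 gives the lower bound. We take a Mallows model with a suitable noise parameter and many alternatives, and let a small constant fraction of the voters vote at random. Without these voters, order 1 is exactly optimal. With them, every rule of order $j<k$ needs polynomially more votes than necessary, even if it knows the noise model. The proof shows that the informative votes can be exchanged, without altering any count, for a perturbation that is spread too thinly to be seen among the random votes.

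Theorem 2 shows that no monotonic noise model is worse, up to logarithmic factors. Thus the exponent of approval voting is exactly $3/2$ for 2-approval votes, and exactly $15/8$ for 8-approval votes. Each further order of counting lowers the exponent by $1/k$. Finally, Theorem 3 gives a single rule that needs only $N$ votes, up to logarithmic factors, under every monotonic noise model. It uses no training data, though it is not computationally efficient.

The closest precedent for the gap is due to Karger, Oh, and Shah [11]. They show that spammers can make majority voting quadratically suboptimal when each worker answers many binary questions. Our voters answer only once, so all evidence of their reliability lies within a single vote. Collas and Irurozki [7] study mixtures of experts and non-experts who report ordered top-$k$ lists, and show experimentally that separating them improves on Borda count. Low-order summaries have also been studied for what they determine about a profile of rankings [13] or a random hypergraph [3]. We instead ask what they cost in samples.

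## 2 Model

Fix $k\ge2$, and let $A$ be a set of $m>k$ alternatives. Write $[t]=\{1,\dots,t\}$, $S+a=S\cup\{a\}$, and $S-a=S\setminus\{a\}$. Logarithms are natural, and constants depend only on $k$ unless stated otherwise.

There is an unknown true ranking $\sigma^*$. Each of $n$ voters independently draws a ranking $\sigma$ and approves its top $k$ alternatives. The noise model is *monotonic* if $\Pr[\sigma\mid\sigma^*]=g(d_{KT}(\sigma,\sigma^*))$ for a nonincreasing function $g$. Here the Kendall tau distance $d_{KT}$ counts the pairs that two rankings order differently. Unlike [6], we allow $g$ to have ties; our lower bound does not use them. The *Mallows model* has $g(x)\propto\varphi^x$ with $\varphi\in(0,1)$.

For $j\in[k]$, the *$j$-tally* lists, for each $j$-subset $J$ of $A$, the number of votes containing $J$. We view a profile as a histogram, that is, a sum of unit vectors $e_v$ indexed by votes. The $j$-tally is then a linear function of the histogram, denoted $\mathrm{SC}_j$. It determines $n$ and all lower tallies. A possibly randomized rule has *order $j$* if it depends on the votes only through their $j$-tally.

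A rule *succeeds* with $n$ votes if, for every $\sigma^*$, it returns the top alternative of $\sigma^*$ with probability at least $3/4$. Given a noise model, let $N_j$ be the least $n$ with which some rule of order $j$ succeeds. The rule may be tailored to the model. Since the order of the voters carries no information, $N\triangleq N_k$ is the optimum over all rules. Under the Mallows model, Theorem 1 of [12] implies $N_1=N$.

**The distribution of a vote.** In the analysis, we name the alternatives $1,\dots,m$ in their true order. The *weight* of a vote $v$ is
$$w(v)=\sum_{x\in v}x-\binom{k+1}{2}\in\{0,\dots,W\},\qquad W=k(m-k).$$
It counts the pairs in which the worse alternative is approved and the better one is not. As in [12], split $d_{KT}$ into these pairs, the pairs inside $v$, and the pairs outside $v$. This shows that $v$ has probability
$$P(v)=h(w(v)),\qquad h(w)=\sum_x c(x)\,g(w+x),\tag{1}$$
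where $c(x)$ counts the pairs of permutations, of $k$ and $m-k$ elements, with $x$ inversions in total. Hence $h$ is nonincreasing. For $w<W$, let $\delta(w)=h(w)-h(w+1)\ge0$.

Let $Q$ be the distribution of a vote when alternatives 1 and 2 trade places in the true ranking. It is obtained from $P$ by exchanging the probabilities of $T+1$ and $T+2$, for each $(k-1)$-subset $T$ of $\{3,\dots,m\}$. These probabilities are $h(w_T)$ and $h(w_T+1)$, where $w_T=w(T+1)$. The values taken by $w_T$ form the interval
$$I=\{k-1,\dots,(k-1)(m-k)\}.$$
Each $w\in I$ arises from $O(w^{k-2})$ sets $T$, because the elements of $T$ are at most $w+k$ and have a prescribed sum.

**Probabilistic tools.** If a rule succeeds, the laws of its input under $P$ and $Q$ must be at total variation distance (TV) at least $1/2$. The Hellinger distance is given by $H^2(P,Q)=\sum_v(\sqrt{P(v)}-\sqrt{Q(v)})^2$. It is a metric, it satisfies $\mathrm{TV}\le H$, and $H^2$ is subadditive over independent coordinates.

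We use Bernstein's inequality in the following form. If $Z_1,\dots,Z_n$ are independent copies of a variable $Z$ with $|Z|=O(1)$ and mean $\mu>0$, then
$$\Pr\Big[\sum_i Z_i\le n\mu/2\Big]\le\exp\big(-\Omega(n\mu^2/\mathbb E|Z|)\big).\tag{2}$$

## 3 A Few Random Voters

In the *$\varepsilon$-contaminated Mallows model*, each voter is independently a *spammer* with probability $\varepsilon$, in which case her ranking is uniformly random. Otherwise she is *honest* and follows the Mallows model. This noise model is monotonic.

**Theorem 1.** *Fix $k\ge2$ and $\varepsilon\in(0,1)$. There is $\gamma>0$ such that, for all sufficiently large $m$, the $\varepsilon$-contaminated Mallows model with $\varphi=(\gamma/m^k)^{1/(k-1)}$ has the following properties.*

1. *$N_j>m^{2k-j}$ for every $j\in[k]$.*
2. *$N=O(m^k)$ if $k\ge3$, and $N=O(m^2\log m)$ if $k=2$.*

*Hence $N_j=\Omega(N^{2-j/k})$ if $k\ge3$, and $N_1=\Omega((N/\log N)^{3/2})$ if $k=2$. The constants depend on $k$ and $\varepsilon$.*

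Part 1 must exclude every function of the tally, including those that exploit its integrality. We therefore work with exact identities between tallies. For example, the vote $\{x_1,x_2\}$ has the same 1-tally as the signed combination $\{x_1,y_2\}+\{y_1,x_2\}-\{y_1,y_2\}$. Identities of this kind are classical in design theory [10]. Choosing the auxiliary alternatives at random lets us spread a change in the profile over many votes.

**Lemma 1.** *Let $m\ge2k$ and $j\in[k]$. Let $\xi=\sum_{i=1}^b(e_{v_i}-e_{v_i'})$ for arbitrary votes $v_i,v_i'$. There is an integer vector $\zeta$, with entries summing to zero, such that*
$$\mathrm{SC}_j(\zeta)=\mathrm{SC}_j(\xi)\qquad\text{and}\qquad\|\zeta\|_2^2=O(b+b^2m^{j-k}).$$

*Proof.* Consider one vote $v=\{x_1,\dots,x_k\}$. Draw distinct $y_1,\dots,y_k$ uniformly from $A\setminus v$. For $S\subseteq[k]$, let $v_S=\{x_i:i\in S\}\cup\{y_i:i\notin S\}$, and define
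$$\zeta_v=\sum_{S'\subseteq[k]:\,|S'|\le j}\ \sum_{S\subseteq S'}(-1)^{|S'\setminus S|}\,e_{v_S}.$$

We claim that $\mathrm{SC}_j(\zeta_v)=\mathrm{SC}_j(e_v)$. Fix a $j$-set $J$, let $F(S)=\mathbb I[J\subseteq v_S]$, and write $s_i=\mathbb I[i\in S]$. Either $F$ is zero, or it is a product of $j$ factors of the form $s_i$ or $1-s_i$. So its multilinear expansion has degree at most $j$. In that expansion, the coefficient of $\prod_{i\in S'}s_i$ is $\sum_{S\subseteq S'}(-1)^{|S'\setminus S|}F(S)$. The coefficients sum to $F([k])=\mathbb I[J\subseteq v]$, which proves the claim.

Clearly $\|\zeta_v\|_1\le3^k$. If $|S|\le j$, then $v_S\setminus v$ is a uniformly random subset of $A\setminus v$ of size $k-|S|\ge k-j$. Hence $\|\mathbb E\zeta_v\|_\infty=O(m^{j-k})$.

Now let $\zeta=\sum_i(\zeta_{v_i}-\zeta_{v_i'})$, with all $2b$ terms drawn independently, and expand $\mathbb E\|\zeta\|_2^2$. Each diagonal term is at most $9^k$. Each cross term has absolute value at most $\|\mathbb E\zeta_v\|_1\|\mathbb E\zeta_{v'}\|_\infty=O(m^{j-k})$. So some outcome meets the norm bound.

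Finally, the entries of the $j$-tally of any vector sum to $\binom kj$ times the sum of its entries. The entries of $\xi$ sum to zero, so those of $\zeta$ do as well. ∎

Spammers hide any perturbation of small norm.

**Lemma 2.** *Let $U$ be the histogram of $r\ge1$ independent uniformly random votes, and let $\zeta$ be an integer vector with entries summing to zero. Then*
$$\mathrm{TV}(U+\zeta,U)\le\|\zeta\|_2\sqrt{2m^k/r}+4/r.$$

*Proof.* Let $\lambda=r/(2\binom mk)$, and let $X$ be Poisson with mean $\lambda$. The likelihood ratio of $X+1$ to $X$ at $x$ is $x/\lambda$, so
$$H^2(X+1,X)=\mathbb E\big(\sqrt{X/\lambda}-1\big)^2\le\mathbb E(X/\lambda-1)^2=1/\lambda.$$
By the triangle inequality, $H^2(X+t,X)\le t^2/\lambda$ for every integer $t$. Let $U'$ be a histogram whose entries are independent copies of $X$. Subadditivity gives $\mathrm{TV}(U'+\zeta,U')\le\|\zeta\|_2/\sqrt\lambda$.

Consider the operation that takes a vector with total $t$ and, if $t\le r$, adds $r-t$ fresh uniform votes. The vectors $U'$ and $U'+\zeta$ have the same total. It is Poisson with mean $r/2$, so by Chebyshev's inequality it exceeds $r$ with probability at most $2/r$. Conditioned on any total at most $r$, the operation turns the two vectors into copies of $U$ and $U+\zeta$, respectively. Applying the same operation to two distributions cannot increase their distance, and the lemma follows. ∎

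*Proof of Theorem 1.* Take $\gamma\le1$, and $m$ large enough that $\varphi\le1/2$. By (1), an honest voter casts $v$ with probability $\varphi^{w(v)}/G$, where $1\le G\le(1-\varphi)^{-k}\le2^k$.

**Part 1.** Let $\Delta$ be the total variation distance between honest votes under the two true rankings that define $P$ and $Q$. If $T=\{t_1<\dots<t_{k-1}\}\subseteq\{3,\dots,m\}$, then $w_T=\sum_i(t_i-i-1)$, and every summand is positive. Therefore
$$\Delta\le\sum_T\varphi^{w_T}\le\Big(\frac{\varphi}{1-\varphi}\Big)^{k-1}\le\frac{2^k\gamma}{m^k}.\tag{3}$$

We show that for every $n\le m^{2k-j}$, the laws of the $j$-tally under $P$ and $Q$ are at distance less than $1/2$. If $n\le m^k$, the distance is at most $n\Delta\le2^k\gamma$, which suffices for small $\gamma$. So assume $n>m^k$.

Couple the two elections so that they have the same set of spammers, and each honest voter's two votes differ with probability $\Delta$, independently across voters. Let $r$ be the number of spammers, and $b$ the number of honest voters whose two votes differ. Then $\mathbb Eb\le n\Delta$ and $\mathbb Eb^2\le n\Delta+(n\Delta)^2$. Also, $r\ge\varepsilon n/2$ except with probability $o(1)$ as $m\to\infty$.

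Condition on the set of spammers and on all honest votes. Let $\xi_P$ and $\xi_Q$ be the two honest histograms, and apply Lemma 1 to $\xi_P-\xi_Q$ to obtain $\zeta$. With $U$ as in Lemma 2, the two tallies are distributed as
$$\mathrm{SC}_j(\xi_P+U)=\mathrm{SC}_j(\xi_Q+\zeta+U)\qquad\text{and}\qquad\mathrm{SC}_j(\xi_Q+U).$$
Their conditional distance is thus at most $\mathrm{TV}(U+\zeta,U)$. Apply Lemma 2, average, and use Jensen's inequality. The unconditional distance is at most
$$o(1)+O\left(\sqrt{\frac{m^k}{\varepsilon n}\big(n\Delta+n^2\Delta^2m^{j-k}\big)}\right)\le o(1)+O\big(\sqrt{\gamma/\varepsilon}\big),$$
where we used (3) and $n\le m^{2k-j}$. The constant in the last term depends only on $k$. Choosing $\gamma$ small and then $m$ large makes the distance less than $1/2$.

**Part 2.** Here constants may depend on $\varepsilon$ and $\gamma$. We have $h(w)=(1-\varepsilon)\varphi^w/G+\varepsilon/\binom mk$. For $w\le k-1$, we have $\varphi^w\ge\gamma m^{-k}$, so both $h(w)$ and $\delta(w)$ are $\Theta(\varphi^w)$. By (2), a given vote of weight $w\le k-1$ is cast more often than a given heavier vote, except with probability $\exp(-\Omega(n\varphi^w))$.

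Consider the following rule. Take the union of the two most frequent votes. If it has size $k+1$, find its least frequent $k$-subset, and return the alternative that this subset omits. Otherwise return any alternative.

The only votes of weight at most 1 are $[k]$ and $[k-1]\cup\{k+1\}$, and their union is $[k+1]$. The vote $[k+1]-a$ has weight $k+1-a$, which is largest for $a=1$. So the rule fails with probability at most
$$2m^k\exp(-\Omega(n\varphi))+k\exp(-\Omega(n/m^k)).$$
For $k\ge3$ we have $\varphi=\Omega(m^{-k/2})$, so $n=O(m^k)$ suffices. For $k=2$, $n=O(m^2\log m)$ suffices.

The final assertions follow from the two parts. For $k=2$, we also use $N>m^2$. ∎

Choosing other counters does not help, as long as they treat the alternatives symmetrically.

**Corollary 1.** *In the setting of Theorem 1, let $1\le j<k$. Suppose a rule depends on the votes $V_1,\dots,V_n$ only through sums $\sum_if_1(V_i),\dots,\sum_if_d(V_i)$, where the span of the real functions $f_1,\dots,f_d$ is closed under renaming alternatives. If $d<\binom m{j+1}-\binom mj$, the rule needs more than $m^{2k-j}$ votes to succeed.*

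*Proof.* For $m\ge2k$, the real functions on $k$-sets form a direct sum $E_0\oplus\dots\oplus E_k$ of pairwise nonisomorphic irreducible representations of the symmetric group. Here $\dim E_i=\binom mi-\binom m{i-1}$, and $E_0\oplus\dots\oplus E_j$ is spanned by the functions $\mathbb I[J\subseteq v]$ with $|J|=j$ (see [8]). An invariant subspace is a sum of some of the $E_i$. For large $m$ their dimensions increase with $i$, so the span of $f_1,\dots,f_d$ contains no $E_i$ with $i>j$. The rule therefore has order $j$. ∎

## 4 General Monotonic Noise

We now show that the example is the worst one. For a set $S\subseteq A$ and a vote $v$, let $X_S(v)=\binom{|v\cap S|}{j}$. The *support* of $S$ is the sum of $X_S$ over all votes. Equivalently, it is the sum of the tally entries of the $j$-subsets of $S$.

The *shortlist rule* with parameters $(j,z)$ selects a set $S$ of $z$ alternatives with the greatest support. It then returns an alternative $a\in S$ that minimizes the support of $S-a$. Ties are broken arbitrarily. The first step is a scan statistic, as used for detecting dense subgraphs [2]. The rule has order $j$, and it coincides with approval voting when $j=1$ or $z=m$.

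**Theorem 2.** *Fix $k\ge2$. There is a constant $C$ such that, for every $m>k$, every monotonic noise model with $N<\infty$, and every $j\in[k]$, the shortlist rule with parameters $(j,z)$, for a suitable $z$, succeeds whenever*
$$n\ge C\,N^{2-j/k}\log^{2k}(mN).$$
*In particular, approval voting succeeds whenever $n\ge C\,N^{2-1/k}\log^{2k}(mN)$.*

Fix the noise model and $j$, and let $L=\log(mN)$. We need two facts about $h$, proved in Appendix A. The second says that $h$ is convex in an approximate sense.

**Lemma 3.** *There are constants $K,\kappa>0$ such that every monotonic noise model satisfies:*

1. *$P(v)\le K(\max v)^{-k}$ for every vote $v$.*
2. *$\delta(w')\le K\delta(w)+Ke^{-\kappa m}$ whenever $0\le w\le w'<W$.*

Next, we locate a weight $u$ at which the votes carry much of the information separating the two best alternatives.

**Lemma 4.** *There is $u\in I$ such that $s=u^{k-1}\delta(u)$ is positive and*
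$$u/s=O(NL),\qquad h(u)=O\big(NL\,s^2/u^{k-1}\big).$$

*Proof.* Some rule succeeds with $N$ votes, so $N\cdot H^2(P,Q)\ge1/4$. Also, $H^2(P,Q)\le2\sum_T\delta(w_T)^2/h(w_T)$, omitting terms with $\delta(w_T)=0$. Hence, for a constant $\alpha\in(0,1)$,
$$\sum_{w\in I:\,\delta(w)>0}\frac{w^{k-2}\delta(w)^2}{h(w)}\ge\frac\alpha N.\tag{4}$$
Let $\eta=\alpha/(2NW^{k-2})$, and let $\Lambda=C'NL$ for a large constant $C'$. We bound three kinds of terms.

- *Terms with $h(w)<\eta$.* Each is at most $W^{k-2}\delta(w)$. By telescoping, they total at most $W^{k-2}\eta=\alpha/(2N)$.
- *Terms with $h(w)\ge\eta$ and $w^{k-2}\delta(w)<1/\Lambda$.* They total at most $\Lambda^{-1}\sum_{w:h(w)\ge\eta}\delta(w)/h(w)\le(1+\log(1/\eta))/\Lambda$. Here we bound the last summand by 1, and the others by $\log(h(w)/h(w+1))$.
- *Terms with $h(w)>\Lambda w^{k-1}\delta(w)^2$.* Each is at most $1/(\Lambda w)$, so they total at most $(1+\log W)/\Lambda$.

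Both $\log(1/\eta)$ and $\log W$ are $O(L)$. For large $C'$, the three totals therefore sum to less than $\alpha/N$. So some index $u$ in (4) is of none of these kinds, and it satisfies the lemma. ∎

For a set $R$ and distinct $x,y\notin R$, define
$$Y_{R,x,y}(v)=X_{R+x}(v)-X_{R+y}(v)=\binom{|v\cap R|}{j-1}\big(\mathbb I[x\in v]-\mathbb I[y\in v]\big).$$
Let $M=N^{2-j/k}L^{2k-1}$. Call a function $Z$ of a random vote *$\ell$-decisive* if $\mathbb EZ>0$ and $\mathbb E|Z|/(\mathbb EZ)^2=O(M/\ell)$. The next lemma covers the comparisons that the shortlist rule must get right.

**Lemma 5.** *There is $z\in\{k+1,\dots,m\}$ such that:*

1. *$X_{[z]}-X_S$ is $\ell$-decisive for every $z$-set $S$ with $|[z]\setminus S|=\ell\ge1$.*
2. *$Y_{[z]\setminus\{1,t\},1,t}$ is 1-decisive for every alternative $t\ne1$.*

*Proof.* Take $u$ and $s$ from Lemma 4.

**Case 1: $\delta(u)\ge2Ke^{-\kappa m}$.** For $w\le u$, Lemma 3 gives $\delta(u)\le K\delta(w)+\delta(u)/2$, so $\delta(u)/2\le K\delta(w)$. Applying Lemma 3 again,
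$$\delta(w')\le2K\delta(w)\qquad\text{for all }w\le w'\le u.\tag{5}$$
Set $z=k+\lfloor(u+1)/k\rfloor$. Since $k\le u+1\le W$, we have $k+1\le z\le m$ and $z=\Theta(u)$. The unique heaviest vote inside $[z]$ is $\{z-k+1,\dots,z\}$, with weight $k(z-k)\le u+1$. Every other vote $v\subseteq[z]$ has weight at most $u$, and so $\delta(w(v))\ge\delta(u)/(2K)$.

Consider any $Y=Y_{R,x,y}$ with $|R|\le z$ and $x<y$. Let $T$ range over the $(k-1)$-subsets of $A\setminus\{x,y\}$, and put $\omega(T)=\binom{|T\cap R|}{j-1}$. Since $w(T+y)>w(T+x)$,
$$\mathbb EY\ge\sum_T\omega(T)\,\delta(w(T+x)),\qquad\mathbb E|Y|\le2\sum_T\omega(T)P(T+x).\tag{6}$$
We claim that
$$\mathbb E|Y|=O(u\,\mathbb EY+B),\qquad\text{where }B=L\,u^{j-1}h(u)^{j/k}.\tag{7}$$

To see this, note that for every $w<W$,
$$h(w)\le\min\{h(u),h(w)\}+2Ku\,\delta(w).$$
This is trivial for $w\ge u$, and follows from (5) by telescoping for $w<u$. Substitute it into the bound on $\mathbb E|Y|$ in (6). The second term contributes $O(u\,\mathbb EY)$.

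For the first term, observe that $\omega(T)$ counts the ways to partition $T$ into a $(j-1)$-set $J\subseteq R$ and a $(k-j)$-set $T'$. There are $O(u^{j-1})$ choices of $J$. If $j=k$, then $T'$ is empty and we bound the minimum by $h(u)$. If $j<k$, Lemma 3 gives
$$\min\{h(u),P(T+x)\}\le h(u)^{j/k}P(T+x)^{(k-j)/k}=O\big(h(u)^{j/k}(\max T')^{-(k-j)}\big).$$
At most $i^{k-j-1}$ sets $T'$ have maximum $i$, so the sum over $T'$ is $O(h(u)^{j/k}\log m)$. This proves (7).

By Lemma 4, and since $u\ge1$,
$$\frac us+\frac B{s^2}=O\Big(NL+L\,u^{j/k-1}(NL)^{j/k}s^{2j/k-2}\Big)=O\big(L\,(NL)^{2-j/k}\big)=O(M).\tag{8}$$

For part 2, keep in the first sum of (6) only the sets $T\subseteq[z]\setminus\{1,t\}$. There are at least $\binom{z-2}{k-1}=\Omega(u^{k-1})$ of them. Each has $\omega(T)\ge1$, and $T+1$ is not the heaviest vote inside $[z]$. Thus $\mathbb EY=\Omega(s)$, and (7) and (8) show that $Y$ is 1-decisive.

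For part 1, write $[z]\setminus S=\{x_1,\dots,x_\ell\}$ and $S\setminus[z]=\{y_1,\dots,y_\ell\}$. Let $S_0=[z]$ and $S_i=S_{i-1}-x_i+y_i$. Then
$$Z\triangleq X_{[z]}-X_S=\sum_{i=1}^\ell Y_i,\qquad Y_i=Y_{S_{i-1}-x_i,\,x_i,\,y_i},\qquad x_i<y_i.$$
Take a vote $v\subseteq[z]$ that meets $\{x_1,\dots,x_\ell\}$, and let $i$ be the least index with $x_i\in v$. Then $v$ appears as $T+x_i$ in the bound (6) for $Y_i$, with $\omega(T)\ge1$. The number of such votes is at least $\max\{1,\ell/k\}\binom{z-1}{k-1}$. This is at least 2, so discarding the heaviest vote inside $[z]$ loses at most half of them. Hence $\mathbb EZ=\Omega(\ell s)$.

Summing (7) over $i$ gives $\mathbb E|Z|=O(u\,\mathbb EZ+\ell B)$. By (8), $Z$ is $\ell$-decisive.

**Case 2: $\delta(u)<2Ke^{-\kappa m}$.** Lemma 4 gives $1/\delta(u)=O(NLW^{k-2})$, so in this case $m=O(L)$. Set $z=m$. Part 1 is vacuous. The function in part 2 is $\binom{k-1}{j-1}Z$, where $Z=\mathbb I[1\in v]-\mathbb I[t\in v]$.

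Let $p_a$ be the probability that $a$ is approved. For $a<b$, the difference $p_a-p_b$ is a sum of nonnegative terms $P(T+a)-P(T+b)$. Thus $\mu\triangleq\mathbb EZ$ satisfies
$$\mu\ge p_1-p_2\ge\sum_{w\in I}\delta(w)\ge\max\{\delta(u),\,h(k-1)-h(u)\}.$$
Let $t'=\min\{t,k+1\}$. The most likely vote omitting $t$ is $[k+1]-t'$. Replacing 1 by $t'$ in this vote yields a vote of weight $k$, so $\mu\ge p_1-p_{t'}\ge P([k+1]-t')-h(k)$. Every vote omitting $t$ therefore has probability at most $\mu+h(k)\le2\mu+h(u)$. It follows that $\mathbb E|Z|\le2m^{k-1}(2\mu+h(u))$. Using $\delta(u)\le\min\{\mu,h(u)\}$ and Lemma 4,
$$\frac{\mathbb E|Z|}{\mu^2}=O\Big(m^{k-1}\frac{h(u)}{\delta(u)^2}\Big)=O(m^{k-1}u^{k-1}NL)=O(NL^{2k-1})=O(M).\qquad∎$$

*Proof of Theorem 2.* Take $z$ from Lemma 5, and let $n\ge CML$. For large $C$, (2) shows that each $\ell$-decisive function in the lemma has a positive sum over the votes, except with probability $m^{-5\ell}$.

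At most $m^{2\ell}$ sets $S$ of size $z$ satisfy $|[z]\setminus S|=\ell$. Since $m\ge3$, the set $[z]$ is the unique $z$-set of greatest support, except with probability $\sum_{\ell\ge1}m^{-3\ell}\le1/26$.

For $t\in[z]-1$, we have $X_{[z]-t}-X_{[z]-1}=Y_{[z]\setminus\{1,t\},1,t}$. So, except with a further probability $m^{-4}$, removing alternative 1 leaves strictly less support than removing any other. The rule then returns 1, however it breaks ties. ∎

## 5 Unknown Noise

The shortlist rule depends on the noise model only through $z$. With access to the full votes, this dependence can be removed.

**Theorem 3.** *Fix $k\ge2$. There is a constant $C$ such that, for every $m>k$, a single rule succeeds under every monotonic noise model with $N<\infty$ whenever $n\ge C\,N\log^{2k}(mN)$.*

*Proof.* Split the votes into two halves. For each $z\in\{k+1,\dots,m\}$, let $S_z$ be a $z$-set that contains the most votes of the first half. For $a\ne b$, let $n^z_{ab}$ count the votes of the second half that lie inside $S_z\cup\{a,b\}$ and approve $a$ but not $b$. Eliminate $b$ if, for some $a$ and $z$,
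$$n^z_{ab}-n^z_{ba}>\sqrt{10\,(n^z_{ab}+n^z_{ba})\log m}.$$
Return any remaining alternative, or an arbitrary one if none remains.

We first show that alternative 1 is likely to remain. Fix $a$ and $z$, and condition on the first half and on which voters are counted in $n^z_{a1}+n^z_{1a}$. Since $P(T+1)\ge P(T+a)$, each of these voters independently approves 1 with probability at least $1/2$. By Hoeffding's inequality, this test eliminates 1 with probability at most $m^{-5}$. Over all tests, the probability is at most $m^{-3}$.

Now take $z$ from Lemma 5 with $j=k$. As in the proof of Theorem 2, $S_z=[z]$ except with probability $1/26$. Assume this holds, fix $t\ne1$, and let $Y=Y_{[z]\setminus\{1,t\},1,t}$. Summing over the $n'$ votes of the second half,
$$n^z_{1t}-n^z_{t1}=\sum Y,\qquad n^z_{1t}+n^z_{t1}=\sum|Y|.$$
By Lemma 5, $n'\mathbb E|Y|\ge n'(\mathbb EY)^2/\mathbb E|Y|=\Omega(CL)$. For large $C$, (2) and the Chernoff bound give $\sum Y>n'\mathbb EY/2$ and $\sum|Y|\le2n'\mathbb E|Y|$, except with probability $2m^{-5}$. Then
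$$\frac{(\sum Y)^2}{\sum|Y|}\ge\frac{n'(\mathbb EY)^2}{8\,\mathbb E|Y|}>10\log m,$$
so $t$ is eliminated. The total failure probability is at most $m^{-3}+1/26+2m^{-4}<1/4$. ∎

## 6 Discussion

For noise that is monotonic in the Kendall tau distance, our results answer both closing questions of Procaccia and Shah. Approval voting has a polynomial guarantee on the whole family, with exponent $2-1/k$, and no other use of the approval scores achieves a smaller one. Exponent 1 can be reached without learning the distribution of votes, but not from a tally of any order below $k$.

Several limitations remain. We treat $k$ as a constant, and we have not optimized the logarithmic factors. In our example even the best rule needs about $m^k$ votes, so it does not conflict with the good performance of approval voting in the four-alternative experiments of [12]. The rule of Theorem 3 searches over all shortlists, and we do not know whether a polynomial-time rule can match it. Finally, our upper bounds use the fact that the probability of a vote depends only on its weight. It would be interesting to know whether the same exponents hold for the footrule and maximum displacement distances, where this fails.

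## A Proof of Lemma 3

**Part 1.** Let $x=\max v$ and $t=\lfloor x/k\rfloor\ge x/(2k)$. Every vote inside $[k+t-1]$ has weight at most $k(t-1)\le x-k\le w(v)$, and is therefore at least as likely as $v$. Hence
$$P(v)\le\binom{k+t-1}{k}^{-1}\le\frac{k!}{t^k}=O(x^{-k}).$$

**Part 2.** A monotonic noise model is a convex combination of uniform distributions on Kendall tau balls around $\sigma^*$. The desired inequality is preserved under convex combinations, so consider a single ball, with radius $r$ and cardinality $\beta$. By (1),
$$\delta(w)=c(r-w)/\beta.$$

Let $D=\binom k2+\binom{m-k}2$. Since $\delta\le1$, any bounded range of $m$ can be handled by increasing $K$. So assume $m$ is large enough that $W\le D/16$, and note that $D=\Theta(m^2)$.

By the usual encoding of permutations as inversion tables, $c/(k!\,(m-k)!)$ is the law of a sum $X$ of $m$ independent variables. These are uniform on $\{0,\dots,i-1\}$, one for each $i\in[k]$ and one for each $i\in[m-k]$. Convolution preserves symmetry and log-concavity. So $c$ is positive and log-concave on $\{0,\dots,D\}$, zero elsewhere, and symmetric and unimodal about $D/2$.

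Put $x=r-w$ and $x'=r-w'$, so that $x-W\le x'\le x$. There are three cases.

*Suppose $x\le D/2$.* Then $c(x')\le c(x)$, so $\delta(w')\le\delta(w)$.

*Suppose $D/2<x\le5D/8$.* Each summand of $X$ is at least three quarters of its maximum with probability at least $1/4$. Thus $\Pr[X\ge3D/4]\ge4^{-m}$. By unimodality, $y^*=\lceil3D/4\rceil$ satisfies $\Pr[X=y^*]\ge4^{-m}/(D+1)$. The ratios $c(y+1)/c(y)$ are nonincreasing, and $y^*-x\ge D/8$. So for $0\le y<x$,
$$\frac{c(y+1)}{c(y)}\ge\left(\frac{c(y^*)}{c(x)}\right)^{1/(y^*-x)}\ge\left(\frac{4^{-m}}{D+1}\right)^{8/D}=e^{-O(1/m)}.$$
Since $x'\ge0$ and $x-x'\le W=O(m)$, we get $c(x')=O(c(x))$. That is, $\delta(w')=O(\delta(w))$.

*Suppose $x>5D/8$.* Then $x'>9D/16$ and $r>D/2$. Counting only the rankings whose top $k$ alternatives form the set $[k]$, we get $\beta\ge\sum_{y\le r}c(y)\ge k!\,(m-k)!/2$. By Hoeffding's inequality,
$$\delta(w')\le2\Pr[X\ge9D/16]\le2\exp\big(-2(D/16)^2/m^3\big)=2e^{-\Omega(m)}.\qquad∎$$
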